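\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\ch}{\mathbin{*\!*}}
\newcommand{\any}{{\cdot\cdot}}
\newcommand{\no}[1]{\overset{#1}{\cdot\cdot}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\st}[1]{\lceil#1\rceil}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ev}[1]{\mathsf{#1}}
\newcommand{\rn}[1]{\textup{\textsf{#1}}}
\newcommand{\G}{\mathrel{:_G}}
\newcommand{\init}{\mathit{init}}
\newcommand{\body}{\mathit{body}}
\newcommand{\sched}{\mathit{schedule}}
\newcommand{\cat}[3]{\langle\!\langle\,#1\mid#2\mid#3\,\rangle\!\rangle}

\title{Global Adherence for Context-aware Trace Contracts: A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Global Adherence: A Correction with a Short Proof}
\institute{}

\begin{document}
\maketitle

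\begin{abstract}
A context-aware trace contract describes what happens before, during and after the execution of a procedure. The Global Adherence Theorem of H\"ahnle, Kamburjan and Scaletta claims that, if each procedure is verified separately, then the whole program handles files correctly and satisfies all contracts. We show that the theorem is false as stated. We then prove both of its conclusions for a corrected calculus, assuming, as the original authors do, that the contract of the init block has a trivial context. The calculus reads assumptions one trace at a time and ties each contract to the start and end events of its call. Post-traces need either a compatibility condition or a modified treatment of the end of a procedure. The proof replays the derivations along one trace and then makes one pass forward and one pass backward. It needs no soundness theorem for individual rules.
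\end{abstract}

\section{Introduction}

Contracts let one verify a program one procedure at a time. The context-aware trace contracts of H\"ahnle, Kamburjan and Scaletta~\cite{HKS} extend this method to requirements such as ``the file was opened before I start, and it will be closed after I finish''. Such a contract has a \emph{pre-trace}, an \emph{internal behavior} and a \emph{post-trace}. The procedure is responsible for the middle part, and its callers for the other two.

The method rests on the Global Adherence Theorem \cite[Thm.~2]{HKS}. It concerns an always terminating program in which, for each procedure $m$, the sequent ``the contracts of the other procedures entail the contract of $m$'' is valid. It concludes that all traces are file-correct and that all procedures adhere to their contracts, post-traces included.

\paragraph{Main Contribution.}
Our aim is a simpler proof of this theorem. For the statement as printed, that aim cannot be met: the statement is false. It remains false if ``valid'' is replaced with ``derivable'', and the soundness theorem behind it \cite[Thm.~1]{HKS} fails as well. We give a short proof of both conclusions from derivability, after three repairs:
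\begin{description}
\item[(R1)] At a leaf of a derivation, assumptions and claim refer to the same trace.
\item[(R2)] In the rules, an internal behavior is enclosed between the start and pop events of its call, as it already is in the definition of adherence.
\item[(R3)] The post-trace of a callee is stable under appending the post-trace of its caller.
\end{description}
Omitting any one of the three admits a counterexample. Only (R3) restricts the contracts, and we also show how to remove it by changing two rules.

\paragraph{Setting.}
We keep the language and the contracts of~\cite{HKS}, including non-deterministic tree-like scheduling and observation quantifiers. The init block has no caller, so its contract must have a trivial context, as in \cite[Sect.~7]{HKS}. Our results are about the traces of terminating runs, but other runs may diverge. A procedure may use its own contract at recursive calls.

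\paragraph{Approach.}
Fix one trace of the program. Each call in it selects one path through the derivation for its procedure. Every assumption on that path concerns something that has already happened, so induction along the trace establishes all of them. This gives file correctness, pre-traces and internal behaviors. Post-traces then pass from callers to callees, beginning at the end of the trace.

\paragraph{Summary of Contributions and Structure.}
Sect.~\ref{sec:sota} reviews earlier work. Sects.~\ref{sec:sem} and~\ref{sec:con} recall programs and contracts. Sect.~\ref{sec:calc} contains the calculus, the counterexamples and the corrected theorem, which Sect.~\ref{sec:case} applies. Sect.~\ref{sec:post} removes (R3), and Sect.~\ref{sec:conc} concludes. The appendix proves both theorems and uses no external results.

\section{State of the Art}\label{sec:sota}

\paragraph{Traces and Contracts.}
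The language, the contracts and, apart from the stated changes, the rules below are due to~\cite{HKS}, which builds on Bubel et al.~\cite{BGHS}. All our references are to its arXiv version. The argument there treats the rules one by one, with six auxiliary propositions and a lemma on scheduling. It then considers a first violation in a trace, following Behavioral Program Logic~\cite{BPL}, and refers elsewhere for the fact that symbolic execution skips no statement. We keep the idea of a first violation. Applied to the leaves of the derivations, it makes the rule-by-rule part unnecessary. We know of no other proof or correction of the theorem. Gurov and H\"ahnle~\cite{GH} give a sound and relatively complete trace calculus for recursive programs, without call contexts or asynchronous calls.

\paragraph{Context and Contracts.}
Resolving circular assumptions by induction along a trace is a classical idea of Misra and Chandy~\cite{MC}; see also Abadi and Lamport~\cite{AL}. Induction on call depth plays the same role in Hoare logics for recursive procedures~\cite{Nip}. Obligations on the trace after a call also appear as the \emph{future conditions} of Song et al.~\cite{Song}, recently encoded over interaction trees~\cite{YYC}. The idea that a caller may hand such an obligation to its own caller is present in that line of work and, informally, in \cite[Sect.~5.1]{HKS}.

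\section{Program Semantics}\label{sec:sem}

A program $P$ is a finite set of parameterless procedures over global variables. One of them, $\init$, is never called. The body $\body(m)$ of a procedure $m$ has the form $s;\mathtt{return}$, where
\[
s ::= \mathtt{skip}\mid x=e\mid n()\mid\ !n()\mid \mathtt{if}(e)\{s\}\mid s;s\mid \mathit{op}(f).
\]
Here $n$ is a procedure, $f$ a file literal, and $\mathit{op}$ one of $\ev{open}$, $\ev{close}$, $\ev{read}$, $\ev{write}$. Evaluation of expressions is total.

A \emph{trace} is a finite sequence of states and events in which each event stands between two copies of one state. If $\tau$ ends in the state in which $\tau'$ begins, the \emph{chop} $\tau\ch\tau'$ glues them together at that state. In a chop, an event stands for itself together with its two neighboring states.

A \emph{scope} $v=(m,i)$ consists of a procedure and a call identifier. It is \emph{active} between the events $\ev{start}(v)$ and $\ev{pop}(v)$. The active scope that was started last is \emph{current}.

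\begin{definition}[Program Traces]
A run maintains a trace and a continuation, initially $\ev{start}(\init,0)$ in the default state and $\body(\init)$. Let $v=(m,i)$ be current.
\begin{enumerate}
\item If $v$ has not emitted $\ev{ret}(i)$, the first statement of the continuation is consumed. An assignment appends the updated state, and $\mathtt{skip}$ does nothing. A conditional prepends its body if the guard holds. A file operation emits its event, and $\mathtt{return}$ emits $\ev{ret}(i)$. With a new identifier $j$, the statement $!n()$ emits $\ev{invoc}(n,j)$, while $n()$ emits $\ev{start}(n,j)$ and prepends $\body(n)$. In both cases $(n,j)$ is a \emph{child} of $v$.
\item Otherwise, any child $(n,j)$ of $v$ that has not started is chosen, $\ev{start}(n,j)$ is emitted, and $\body(n)$ is prepended. If there is no such child, $\ev{pop}(v)$ is emitted.
\end{enumerate}
The set $\sem{P}$ consists of the traces of the runs that end with $\ev{pop}(\init,0)$.
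\end{definition}

This is the semantics of \cite[Sect.~3]{HKS} with one convention: both kinds of call begin with $\ev{start}$.\footnote{In \cite{HKS}, $\ev{start}$ denotes a $\ev{call}$ event followed by a $\ev{push}$ event, but scheduling emits only $\ev{push}$. Taken literally, no asynchronous call could then adhere to any contract. It does not matter below whether $\ev{start}$ is one event or this pair.}

Each step consumes a statement of the current scope, activates a scope with its whole body, or deactivates a scope whose body is used up. By induction, the continuation always consists of the unexecuted rests of the bodies of the active scopes, innermost first. A rest is empty exactly when its scope has emitted $\ev{ret}$. In particular, the current scope always executes its own body.

Identifiers are new, no child starts twice, and no scope is popped before its children. Hence each scope $v$ of a trace $\tau\in\sem{P}$ is started and popped exactly once, and there is a \emph{unique} decomposition
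\begin{equation}\label{eq:dec}
\tau=\tau_a^v\ch\ev{start}(v)\ch\tau_s^v\ch\ev{pop}(v)\ch\tau_c^v .
\end{equation}
The three middle factors form the \emph{segment} of $v$. We call $(\init,0)$ the \emph{root}.

\begin{definition}[File Correctness]
A trace is \emph{file-correct} if each event $\ev{read}(f)$, $\ev{write}(f)$ or $\ev{close}(f)$ is preceded by an event $\ev{open}(f)$, with no $\ev{close}(f)$ in between.
\end{definition}

\section{Contracts}\label{sec:con}

\subsection{Trace Formulas}

A formula $\Phi$ of the logic of \cite[Sect.~4]{HKS} denotes a set $\sem{\Phi}$ of traces. We need the following constructs; the others, including fixed points, may occur but are never inspected. Conjunction is intersection, and $\ch$ is chop on sets. An event denotes that event in any state. The formula $\st{q}$ denotes all one-state traces if the predicate $q$ is true, and no trace otherwise. The observation quantifier $\mho_{\bar x,\bar y}$ binds the logical variables $\bar y$ to the values of the program variables $\bar x$ at the position where it stands. Finally, $\any$ denotes all traces and $\no{\mathit{ev}}$ those without the event $\mathit{ev}$. We omit $\ch$ next to these two. For example,
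\[
O_f=\any\,\ev{open}(f)\no{\ev{close}(f)}
\]
says that $f$ is open at the end of the trace.

\subsection{Semantics of Trace Contracts}

\begin{definition}[Contract]
A contract $C_m=\cat{\theta_{a_m}}{\theta_{s_m}}{\theta_{c_m}}$ for $m$ consists of a pre-trace, an internal behavior and a post-trace of the forms
\begin{align*}
\theta_{a_m}&=\theta'_{a_m}\ch\mho_{\bar x_1,\bar y_1}.\st{q_{a_m}},\\
\theta_{s_m}&=\st{q_{a_m}}\ch\theta'_{s_m}\ch\mho_{\bar x_2,\bar y_2}.\st{q_{c_m}},\\
\theta_{c_m}&=\st{q_{c_m}}\ch\theta'_{c_m}.
\end{align*}
The first is closed, the second may have $\bar y_1$ free, and the third $\bar y_1,\bar y_2$. The contract has a \emph{trivial context} if every one-state trace satisfies $\theta_{a_m}$ and $\theta'_{c_m}$, for all values of the variables.
\end{definition}

For a scope $v$ of $m$ and a part $\theta$ of $C_m$, let $\theta[v]$ be $\theta$ without the displayed quantifiers, with $\bar y_1$ set to the values of $\bar x_1$ at $\ev{start}(v)$ and $\bar y_2$ to those of $\bar x_2$ at $\ev{pop}(v)$. Note that $\tau_a^v$ satisfies $\theta_{a_m}$ if and only if it satisfies $\theta_{a_m}[v]$.

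\begin{definition}[Adherence]
A procedure $m$ \emph{adheres} to $C_m$ if, for every $\tau\in\sem{P}$ and every scope $v$ of $m$ in $\tau$,
\[
\tau_a^v\in\sem{\theta_{a_m}},\qquad
\tau_s^v\in\sem{\theta_{s_m}[v]},\qquad
\tau_c^v\in\sem{\theta_{c_m}[v]}.
\]
It \emph{weakly adheres}, written $m:C_m$, if the first two conditions always hold. We write $\models P$ if all procedures adhere to their contracts.
\end{definition}

By~\eqref{eq:dec}, these are Defs.~18 and 20--22 of~\cite{HKS}, with a second convention: the parts are joined by chop, as in \cite[Sect.~5.1]{HKS}.\footnote{The formal definitions there use concatenation. Taken literally, $\init$ could then adhere to no contract, because nothing precedes the first state of a trace.}

\section{Proof Calculus}\label{sec:calc}

\subsection{Trace Updates}

An \emph{update} $\U$ is a sequence of elementary updates, each standing for a set of traces. The update $\{x:=e\}$ stands for an assignment step and $\{\mathit{ev}\}$ for an event. The update $\{\ev{run}(n,i)\}$ stands for all executions of $n$ from $\ev{start}(n,i)$ to $\ev{pop}(n,i)$. The symbols $\V$ and $\W$ stand for arbitrary traces. The set $\sched(\U)$ contains $(n,i)$ if $\U$ contains $\{\ev{invoc}(n,i)\}$ but not $\{\ev{run}(n,i)\}$.

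Call identifiers in updates are symbols, and $o$ is reserved for the scope under verification. Each symbol $i$ has its own Skolem constants for $\bar y_1,\bar y_2$. We define $\theta[i]$ like $\theta[v]$, with these constants in place of the values.

\begin{definition}[Instance]
An \emph{instance} $\iota$ of $\U=u_1\cdots u_k$ interprets all identifier symbols and constants, and picks a trace $\iota(u_j)$ of each $u_j$, such that $\iota(\U)=\iota(u_1)\ch\cdots\ch\iota(u_k)$ is defined. If some $u_j$ starts or pops the scope named by $i$, the corresponding constants of $i$ must have the values observed there.
\end{definition}

\subsection{Judgments}

A \emph{local} judgment has the form $\U:\Phi$. A \emph{global} judgment $\U s\G\Phi$ is meant to say that $\U$, followed by $s$, the pending children and the final pop, satisfies the \emph{goal} $\Phi$. The statement $s$ may be empty. Our proofs treat global judgments as syntax only.

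In \cite{HKS}, sequents are read \emph{set-wise}. A state satisfies a judgment if all the traces starting in that state satisfy the formula, and a sequent is valid if every state that satisfies its antecedent satisfies its succedent. No rules for local judgments are given there, so we must say when a leaf is closed. This is repair~(R1).

\begin{definition}[Trace-wise Validity]
An instance $\iota$ \emph{satisfies} $\U':\Phi$ if $\iota(\U')\in\sem{\Phi}$ under $\iota$. Let $\Gamma$ be a set of local judgments about factors of $\U$. The sequent $\Gamma\vdash\U:\Phi$ is \emph{trace-wise valid} if every instance of $\U$ that satisfies $\Gamma$ satisfies $\U:\Phi$.
\end{definition}

We keep contract judgments out of antecedents. The call rules may use every contract, and the leaves only what these rules have put into $\Gamma$. For a guard $e$, the judgment $\U:\any\st{e}$ says that $e$ holds in the last state.

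\subsection{Proof Rules}

Repair (R2) consists in using the \emph{anchored} internal behavior
\[
B_m(i)=\ev{start}(m,i)\ch\theta_{s_m}[i]\ch\ev{pop}(m,i).
\]

\paragraph{Procedure Contracts.}
\[
\rn{Contract}\ \frac{\V:\theta_{a_m}[o]\ \vdash\ \V\{\ev{start}(m,o)\}\,\body(m)\G\theta_{a_m}[o]\ch B_m(o)}{\vdash m:C_m}
\]

\paragraph{Straight-Line Programs.}
Let $r$ be one of $\mathtt{skip}$, $x=e$, $!n()$, $\mathtt{return}$, $\mathit{op}(f)$. Its update $u_r$ is, respectively, empty, $\{x:=e\}$, $\{\ev{invoc}(n,i)\}$ with $i$ fresh, $\{\ev{ret}(o)\}$, $\{\mathit{op}(f)\}$.
\[
\rn{Step}\ \frac{\Gamma\vdash\U u_r\,s\G\Phi}{\Gamma\vdash\U\,r;s\G\Phi}
\]
If $r$ reads, writes or closes $f$, this rule has the further premise $\Gamma\vdash\U:O_f$.
\[
\rn{Cond}\ \frac{\Gamma,\ \U:\any\st{e}\vdash\U\,s;s'\G\Phi\qquad
\Gamma,\ \U:\any\st{\neg e}\vdash\U\,s'\G\Phi}{\Gamma\vdash\U\,\mathtt{if}(e)\{s\};s'\G\Phi}
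\]

\paragraph{Procedure Calls.}
Put $H=(\Phi\wedge\theta_{a_n})\ch B_n(i)$, and let $\mathit{Use}(n,i,s)$ stand for the three premises
\begin{gather*}
\Gamma\vdash\U:\Phi\wedge\theta_{a_n},\qquad\qquad \sem{B_n(i)}\subseteq\sem{\theta},\\
\Gamma,\ \U\{\ev{run}(n,i)\}:H\ \vdash\ \U\{\ev{run}(n,i)\}\,s\G H\ch(\Psi\wedge\theta_{c_n}[i]).
\end{gather*}
With $\varepsilon$ for the empty statement, the call rules are
\begin{gather*}
\rn{Call}\ \frac{i\text{ fresh}\qquad\mathit{Use}(n,i,s)}{\Gamma\vdash\U\,n();s\G\Phi\ch\theta\ch\Psi}\\[1ex]
\rn{Schedule}\ \frac{\sched(\U)\neq\emptyset\qquad\mathit{Use}(n,i,\varepsilon)\text{ for all }(n,i)\in\sched(\U)}{\Gamma\vdash\U\G\Phi\ch\theta\ch\Psi}
\end{gather*}

\paragraph{Other Rules.}
\begin{gather*}
\rn{Finish}\ \frac{\sched(\U)=\emptyset\qquad\Gamma\vdash\U\{\ev{pop}(m,o)\}:\Phi}{\Gamma\vdash\U\G\Phi}\\[1ex]
\rn{Weaken}\ \frac{\sem{\Phi'}\subseteq\sem{\Phi}\qquad\Gamma\vdash\U s\G\Phi'}{\Gamma\vdash\U s\G\Phi}
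\end{gather*}

A \emph{derivation} is a finite tree of rule applications whose local premises are trace-wise valid and whose inclusions hold under all interpretations of the symbols.

The \emph{unanchored} rules, which are those of \cite[Sect.~6.3]{HKS}, result from deleting $\ev{start}$ and $\ev{pop}$ from $B_m(i)$ and letting \rn{Contract} assume the pre-trace of $\V\{\ev{start}(m,o)\}$ instead of $\V$. We have merged rules of the same shape and made three implicit points explicit: the case of $\mathtt{skip}$, the non-emptiness condition in \rn{Schedule}, and \rn{Weaken}, which a footnote there calls for.

\subsection{Properties of the Proof Rules}

Repair (R3) is the following condition.

\begin{definition}[Compatibility]
The post-traces of $P$ are \emph{compatible} if, whenever $\body(m)$ contains $n()$ or $!n()$, we have for all values of the constants
\[
\sem{\theta_{c_n}[i]\ch\theta_{c_m}[o]}\subseteq\sem{\theta_{c_n}[i]}.
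\]
\end{definition}

The inclusion holds whenever $\theta_{c_n}$ ends in $\any$. This is the case for every called procedure in the case study of~\cite{HKS}.

\begin{theorem}[Global Adherence]\label{thm:main}
Let $P$ be a program in which $C_\init$ has a trivial context. Suppose that $\vdash m:C_m$ has a derivation in the calculus above for every procedure $m$. Then
\begin{enumerate}
\item all traces in $\sem{P}$ are file-correct,
\item every procedure weakly adheres to its contract, and
\item if the post-traces are compatible, then $\models P$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. The second claim is soundness: the derived contract judgments are true.

We now refute the original statement and show that no repair can simply be dropped. In the examples we omit $\mathtt{return}$, and all unmentioned parts of contracts are $\any$. The anchored goal for $m$ is then equivalent to $\Phi_0\ch\any\ch\Psi_0$, where
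\begin{equation}\label{eq:split}
\Phi_0=\any\,\ev{start}(m,o)\,\any,\qquad\Psi_0=\any\,\ev{pop}(m,o).
\end{equation}
We use this split at the first call, and $H\ch\any\ch\Psi_0$ at a call directly after it. We discuss only the leaves that are not immediate.

\begin{example}[The printed statement]
Let $\mathtt{b}$ have the body $x=0$, and $\init$ the body $\mathtt{b}();\ev{read}(f)$. Take $q_c=\mathit{false}$ in both contracts. Both procedures are executed, so neither weakly adheres. Hence the sequents
\[
\init:C_\init\vdash\mathtt{b}:C_\mathtt{b}\qquad\text{and}\qquad\mathtt{b}:C_\mathtt{b}\vdash\init:C_\init
\]
are valid, because their antecedents are false. The program terminates, so all hypotheses of \cite[Thm.~2]{HKS} hold. Both conclusions fail. This example does not depend on our two conventions.
\end{example}

\begin{example}[Without (R1)]
Consider
\begin{gather*}
\mathtt{a}()\,\{x=0\}\qquad\mathtt{b}()\,\{x=1\}\qquad\mathtt{c}()\,\{!\mathtt{a}();\,!\mathtt{b}()\}\\
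\init()\,\{\mathtt{c}();\ \mathtt{if}(x>0)\{x=0\};\ \ev{read}(f)\}.
\end{gather*}
From every state, $\mathtt{c}$ can end with $x=0$ and with $x=1$. Read set-wise, both assumptions introduced by \rn{Cond} are therefore false whenever the update has a trace at all. All leaves above \rn{Cond} are thus set-wise valid, including the file check. So all contracts are derivable, but $f$ is read without being opened. With the goal $\st{\mathit{false}}$, the same application of \rn{Cond} has set-wise valid premises and an invalid conclusion. This refutes \cite[Thm.~1]{HKS}.
\end{example}

\begin{example}[Without (R2)]
Let $\mathtt{b}$ have the body $x=0$ and the post-trace $\any\,\ev{open}(f)\,\any$, and let $\init$ have the body $\ev{open}(f);\mathtt{b}()$. With the unanchored rules, the goal after the call is
\[
(\any\wedge\any)\ch\any\ch(\any\wedge\any\,\ev{open}(f)\,\any).
\]
Every instance satisfies it, since both chops can be placed in the first state. So all contracts are derivable, and the post-traces are compatible. But no file is opened after $\mathtt{b}$.
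\end{example}

\begin{example}[Without (R3)]\label{ex:r3}
Consider
\[
\mathtt{b}()\,\{x=0\}\qquad\mathtt{a}()\,\{\mathtt{b}()\}\qquad\init()\,\{\mathtt{a}();\ \ev{open}(f)\},
\]
where $\mathtt{b}$ has the post-trace $\no{\ev{open}(f)}$. The derivation for $\mathtt{a}$ checks it on $\{\ev{ret}(o)\}\{\ev{pop}(\mathtt{a},o)\}$, where it holds. The derivation for $\init$ never sees it. So all contracts are derivable, with or without anchors, but $f$ is opened after~$\mathtt{b}$.
\end{example}

\section{Case Study}\label{sec:case}

The corrected calculus verifies the running example of~\cite{HKS}, here with one file:
\begin{gather*}
\mathtt{do}()\,\{\ev{open}(f);\ !\mathtt{closeF}();\ \mathtt{operate}()\}\qquad\init()\,\{\mathtt{do}()\}\\
\mathtt{operate}()\,\{\ev{write}(f)\}\qquad\mathtt{closeF}()\,\{\ev{close}(f)\}.
\end{gather*}
Put $K=\any\,\ev{close}(f)\,\any$ and
\[
C_\mathtt{operate}=\cat{O_f}{\no{\ev{close}(f)}}{K},\qquad C_\mathtt{closeF}=\cat{O_f}{K}{\any}.
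\]
All parts of the other two contracts are $\any$.

\paragraph{Proving \texttt{do}.}
After two applications of \rn{Step}, the update satisfies $O_f$, so \rn{Call} applies with the split~\eqref{eq:split}. The goal becomes $H\ch(\Psi_0\wedge K)$, where $H=(\Phi_0\wedge O_f)\ch B_\mathtt{operate}(i)$. We execute $\mathtt{return}$ and use \rn{Weaken} to pass to $(H\,\any)\ch K\ch\Psi_0$. Now \rn{Schedule} applies: the assumption $H$ shows that $f$ is still open, and the anchored behavior of $\mathtt{closeF}$ is contained in $K$. The premise of \rn{Finish} follows from the assumption that \rn{Schedule} adds.

\paragraph{Proving the Other Procedures.}
For $\mathtt{operate}$ and $\mathtt{closeF}$, the file check and the premise of \rn{Finish} follow from $\V:O_f$. For $\init$, apply \rn{Call} with~\eqref{eq:split}. The post-traces are compatible, so Thm.~\ref{thm:main} gives file correctness and $\models P$.

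\section{Arbitrary Post-Traces}\label{sec:post}

Example~\ref{ex:r3} arises because a derivation stops at the pop of the caller, while a post-trace extends to the end of the program. We can let the derivation see the remaining trace as a symbol $\W$, about which it knows only the post-trace of the caller:
\[
\rn{Contract}^+\ \frac{\V:\theta_{a_m}[o]\ \vdash\ \V\{\ev{start}(m,o)\}\,\body(m)\G\any}{\vdash m:C_m}
\]
\[
\rn{Finish}^+\ \frac{\begin{array}{c}
\sched(\U)=\emptyset\qquad\Gamma\vdash\U\{\ev{pop}(m,o)\}:\theta_{a_m}[o]\ch B_m(o)\\[2pt]
\Gamma,\ \W:\theta_{c_m}[o]\ \vdash\ \U\{\ev{pop}(m,o)\}\W:\Phi
\end{array}}{\Gamma\vdash\U\G\Phi}
\]
The goal now only collects what the call rules add to it. The internal behavior of $m$ is checked separately, without the assumption on $\W$. Otherwise a contract with $q_{c_m}=\mathit{false}$ would justify itself.

\begin{theorem}[Global Adherence for Arbitrary Post-Traces]\label{thm:plus}
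Let $P$ be a program in which $C_\init$ has a trivial context. Suppose that $\vdash m:C_m$ has a derivation for every procedure $m$, with $\rn{Contract}^+$ and $\rn{Finish}^+$ in place of \rn{Contract} and \rn{Finish}. Then all traces in $\sem{P}$ are file-correct, and $\models P$.
\end{theorem}

These rules also let a caller delegate. A procedure that calls $\mathtt{operate}$ and does not close $f$ can meet the obligation $K$ by declaring $K$ as its own post-trace.

\section{Conclusion}\label{sec:conc}

The Global Adherence Theorem of~\cite{HKS} does not hold as printed. Its conclusions do follow from derivations with trace-wise valid leaves and anchored contracts, if the init block has a trivial context and post-traces are either compatible or checked to the end of the trace. The proof follows a single trace and never inspects the formulas inside a contract.

\paragraph{Future Work.}
Like~\cite{HKS}, we give no rules for local judgments, and we make no claim of completeness. Trace-wise validity is a sufficient soundness criterion for such rules. The calculus for trace formula implication in~\cite{HH} may be a starting point.

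\appendix
\section{Appendix}

Fix a trace $\tau\in\sem{P}$ and one derivation for each procedure.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Replay]\label{lem:replay}
Let $v$ be a scope of $m$ in $\tau$. The derivation for $m$ has a path from the premise of \rn{Contract} to a conclusion $\Gamma\vdash\U\G\Phi$ of \rn{Finish}, and $\U\{\ev{pop}(m,o)\}$ has an instance $\iota_v$ in which $o$ names $v$, such that:
\begin{enumerate}
\item[(a)] $\iota_v$ spells out $\tau$ up to and including $\ev{pop}(v)$. It maps $\V$ to $\tau_a^v$, and the run updates to the segments of the children of $v$, in order.
\item[(b)] $\iota_v$ satisfies the assumptions that \rn{Cond} introduces on the path.
\item[(c)] Each goal on the path is contained in all earlier goals.
\end{enumerate}
\end{lemma}

\begin{proof}
Map $\V$ to $\tau_a^v$ and let $o$ name $v$. Follow the run and the derivation together, with this invariant: $v$ is current, the update is mapped to the trace so far, and the statement of the sequent is the unexecuted rest of $\body(m)$. Consider the rule applied to the present sequent.

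At \rn{Weaken}, pass to the premise. At \rn{Step}, the run executes the same statement; map $u_r$ to the resulting piece of $\tau$. At \rn{Cond}, take the premise that agrees with the value of the guard, which gives (b). At \rn{Call}, the run starts a child; map the run update to its segment, after which $v$ is current again. Whenever a rule introduces a fresh symbol, let it name the child just created.

At \rn{Schedule} or \rn{Finish} the statement is empty, so $v$ has emitted $\ev{ret}$. By construction, $\sched(\U)$ names exactly the children of $v$ that have not started. At \rn{Schedule} there is such a child, so the run starts one. Take the global premise for that child and map the run update to its segment. At \rn{Finish} there is none, so the next event is $\ev{pop}(v)$.

The derivation is finite, so the path reaches \rn{Finish}. Each identifier symbol of the update was introduced once. Give its constants the values observed in $\tau$ for the scope it names, and interpret all remaining symbols arbitrarily. This gives an instance with (a).

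Only \rn{Weaken} and the call rules change the goal. For the latter, the premise $\sem{B_n(i)}\subseteq\sem{\theta}$ shows that the new goal
\begin{equation}\label{eq:goal}
(\Phi\wedge\theta_{a_n})\ch B_n(i)\ch(\Psi\wedge\theta_{c_n}[i])
\end{equation}
is contained in $\Phi\ch\theta\ch\Psi$. This gives (c).\qed
\end{proof}

Formulas on the path of $v$ are read under $\iota_v$. If $i$ names $w$, then $\theta[i]$ means $\theta[w]$.

\paragraph{Forward Pass.}
Call an event of $\tau$ \emph{checked} if it is a read, a write, a close, a pop, or the start of a scope other than the root. Let $v$ be current just before such an event. By (a), the event corresponds to a rule application on the path of $v$ and to one local premise of that application. The succedent of this premise is $\U:O_f$ for a file event, $\U:\Phi\wedge\theta_{a_n}$ for a start, and $\U\{\ev{pop}(m,o)\}:\Phi$ for a pop. In each case $\iota_v(\U)$ is the part of $\tau$ before the event. Say that the event \emph{passes} if $\iota_v$ satisfies this succedent.

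Let $w$ be a scope of a procedure $n$.
\begin{enumerate}
\item[(i)] If $\ev{start}(w)$ passes, then $\tau_a^w$ satisfies the formula $\Phi\wedge\theta_{a_n}$ of that call, and in particular $\theta_{a_n}$.
\item[(ii)] If $\ev{pop}(w)$ passes, then by (c) the part of $\tau$ up to and including $\ev{pop}(w)$ satisfies the first goal $\theta_{a_n}[o]\ch B_n(o)$ on the path of $w$. As $\ev{start}(w)$ occurs only once, $\tau_s^w\in\sem{\theta_{s_n}[w]}$.
\end{enumerate}

We show by induction on the position in $\tau$ that every checked event passes. Consider one, with $v$ as above, and let $\Gamma$ be the antecedent of its local premise. This premise is trace-wise valid, so it suffices to show that $\iota_v$ satisfies $\Gamma$. There are three kinds of assumption.
\begin{itemize}
\item An assumption from \rn{Cond} holds by (b).
\item The assumption $\V:\theta_{a_m}[o]$ is equivalent to $\tau_a^v\in\sem{\theta_{a_m}}$. If $v$ is the root, then $\tau_a^v$ is a single state and the context is trivial. Otherwise $\ev{start}(v)$ is an earlier checked event, and (i) applies.
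\item An assumption $\U'\{\ev{run}(n,i)\}:(\Phi'\wedge\theta_{a_n})\ch B_n(i)$ belongs to a child $w$ that has already been popped. So $\ev{start}(w)$ and $\ev{pop}(w)$ pass. By (i), $\iota_v(\U')=\tau_a^w$ satisfies the first factor. By (ii), the segment of $w$ satisfies the second.
\end{itemize}
Thus all checked events pass. For the file events, this is the first claim of the theorem. The second follows from (i), (ii) and the trivial context of the root.

\paragraph{Backward Pass.}
We show $\tau_c^w\in\sem{\theta_{c_n}[w]}$ for every scope $w$ of every procedure $n$, by induction from parents to children. For the root, $\tau_c^w$ is a single state. It satisfies $\theta'_{c_\init}$ because the context is trivial, and $q_{c_\init}$ holds by (ii).

Let $w$ be a child of a scope $v$ of $m$. Write $\tau_c^w=\rho\ch\tau_c^v$, so that $\rho$ begins after $\ev{pop}(w)$ and ends with $\ev{pop}(v)$. Since $\ev{pop}(v)$ passes, (c) shows that $\tau$ up to and including $\ev{pop}(v)$ satisfies the goal~\eqref{eq:goal} introduced for $w$. Its middle factor ends with $\ev{pop}(w)$, which occurs only once. Hence $\rho\in\sem{\theta_{c_n}[w]}$. The induction hypothesis and compatibility give
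\[
\tau_c^w=\rho\ch\tau_c^v\in\sem{\theta_{c_n}[w]\ch\theta_{c_m}[v]}\subseteq\sem{\theta_{c_n}[w]}.
\]
This proves the third claim.\qed

\subsection{Proof of Theorem~\ref{thm:plus}}

Lemma~\ref{lem:replay} holds for the new rules with the same proof. In the forward pass, associate each pop with the first local premise of $\rn{Finish}^+$. Then (ii) holds without (c), and the rest is unchanged. We obtain file correctness and weak adherence. The pass also shows that $\iota_v$ satisfies the antecedent $\Gamma$ at the end of the path of each scope $v$.

In the backward pass, the root is treated as before. Let $w$ be a child of $v$, and assume that $\tau_c^v$ satisfies the post-trace of $v$. Extend $\iota_v$ by $\iota_v(\W)=\tau_c^v$. This instance spells out all of $\tau$ and satisfies the antecedent of the second local premise of $\rn{Finish}^+$. So $\tau$ satisfies the last goal on the path of $v$, and by (c) the goal~\eqref{eq:goal} introduced for $w$. As $\ev{pop}(w)$ occurs only once, $\tau_c^w\in\sem{\theta_{c_n}[w]}$.\qed

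\end{document}
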